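# On the Planarity of Minima in Intrinsic-Metric Rotation Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation averaging recovers camera orientations from measured relative rotations. For turntables, ground vehicles and gravity-aligned images, the measurements are often *planar*: they are all rotations about one axis. We ask whether the minima of the intrinsic $l_p$ cost on $\mathrm{SO}(3)^n$ must then be planar too.

For $p=1$, every global minimum is planar, and so is every local minimum that is strict modulo gauge. For each $p>1$ there are planar instances, with arbitrarily small noise and arbitrarily large algebraic connectivity, that have no planar global minimum. We determine the worst-case ratio of the best planar cost to the best unconstrained cost as $n\to\infty$. It tends to an explicit constant for $1\le p<2$, is $(\frac14+o(1))\ln n$ for $p=2$, and has order $n^{p/2-1}$ for $p>2$. For $p=2$ the same bound holds, and is sharp, with $n$ replaced by the maximum degree divided by the algebraic connectivity.

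## 1. Introduction

Global reconstruction pipelines usually begin by orienting the cameras. Overlapping pairs of images give estimates of relative rotation, and these label the edges of a graph. Rotation averaging assigns a rotation to each vertex so as to minimize the disagreement with the labels. We measure disagreement by the $p$-th power of geodesic distance, with $p\ge1$.

Wilson and Bindel [16] study where the minima of this cost lie once the gauge symmetry is factored out. They observe that distant minima may have similar costs, which casts doubt on whether such problems are well posed. We consider a common situation in which the location of the minimum seems evident. If every measurement is a rotation about the vertical, then nothing in the data suggests tilting one camera against another. Can the optimum tilt the cameras anyway? If so, how much can it gain?

We make three contributions, all for instances with planar measurements.

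1. We show that the $l_1$ cost keeps its global minima, and its local minima that are strict modulo gauge, in the plane. For every $p>1$ some instances have only non-planar global minima. These come in circles of exact ties that survive the gauge quotient.
2. We find the worst-case gain from tilting as $n\to\infty$: exactly for $p<2$, to leading order for $p=2$, and up to constants for $p>2$. One rounding rule attains all three.
3. For $p=2$ we show that the gain is at most logarithmic in the ratio of maximum degree to algebraic connectivity, with sharp constant $\frac14$.

These are worst-case results. We make no claim about typical random noise.

## 2. Related Work

**Planar Solvers.** Carlone and Censi [5] reduce the intrinsic $l_2$ problem on $\mathrm{SO}(2)$ to integer least squares. Pan *et al.* [12] use gravity to reduce 3D problems to planar ones, and compare planar and 3D solvers experimentally. Moreira *et al.* [11] give a planar optimum for the chordal cost on cycles whose measurements share an axis. We know of no earlier comparison of the planar and 3D intrinsic optima on general graphs.

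**Lifting and Rounding.** Optimizing over a larger rotation group is the basis of Shonan averaging [6]. Bandeira *et al.* [2] bound the loss in rounding a spectral relaxation of the chordal cost. Our rule is in the spirit of the random projections of Goemans and Williamson [7, 8]. Our treatment of $l_1$ local minima combines the hyperplane formula used in [7] with the Lawson–Simons idea of averaging over a family of deformations [10].

**Vector Fields on the Sphere.** Singer *et al.* [15] point out that the hairy ball theorem obstructs a consistent in-plane alignment of views taken from all directions. Our examples are variants of that setting. Relieving a vortex by tilting is familiar from superfluids [1]. The logarithmic energy of vortices is also well known, including for discrete models on surfaces [4]. We adapt the growing-ball method of Sandier [14] and Jerrard [9]. For $p<2$ there is no divergent term, so the method must be run to the scale of the whole sphere without loss. The closest result we know is that of Brito *et al.* [3], who bound the volume of unit fields with two antipodal singularities. Lemma 1 allows singularities in any number and position.

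**Outline of Remaining Sections.** Section 3 fixes notation. Section 4 gives the upper bounds and treats $l_1$. Section 5 builds matching examples, and Section 6 concludes.

## 3. Preliminaries

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p$ and, in Section 5, on a parameter $\kappa$.

### 3.1. Rotations and Up Vectors

The intrinsic distance $d(R,S)=\angle(R^\top S)$ is bi-invariant. We also write $d$ for geodesic distance on the unit sphere $S^2$. Let $Z(t)$ and $H(t)$ be the rotations by $t$ about $\mathbf e_3$ and $\mathbf e_1$. A *tilt* is a rotation about a horizontal axis. Conjugating a tilt by $Z(t)$ gives a tilt of the same angle.

The *up vector* of $R$ is $R^\top\mathbf e_3$. Left multiplication by $Z(t)$ fixes it. Left multiplication by a suitable tilt of angle $r$ moves it a distance $r$ in any chosen direction. So if the up vectors of $Q$ and $Q'$ are at distance $r<\pi$, there is a unique factorization
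$$Q'Q^\top=Z(b)P,\qquad P\text{ a tilt of angle }r. \tag{1}$$

### 3.2. Problem Definition

An instance is a connected simple graph $G=(V,E)$ on $n$ vertices, with measurements $\widetilde R_{ij}=\widetilde R_{ji}^\top$. Its maximum degree is $d_{\max}$, and $\lambda_2$ is the second smallest eigenvalue of its Laplacian. A solution $\mathcal R\in\mathrm{SO}(3)^n$ has cost
$$\phi_p(\mathcal R)=\sum_{(i,j)\in E}\theta_{ij}^p,\qquad \theta_{ij}=d(\widetilde R_{ij},R_iR_j^\top)=d(R_i,\widetilde R_{ij}R_j).$$
The cost is invariant under the gauge action $R_i\mapsto R_iS$.

**Definition 1.** An instance is *planar* if $\widetilde R_{ij}=Z(a_{ij})$ on every edge. A solution is *planar* if its up vectors $\mathbf x_i=R_i^\top\mathbf e_3$ coincide, or equivalently if $R_i=Z(t_i)S$ for a common $S$.

All instances below are planar. Let $\phi_p^{\rm 2D}$ be the least cost of a planar solution and $\phi_p^{\rm 3D}$ the least cost of any solution. The *gain* of the instance is $\phi_p^{\rm 2D}/\phi_p^{\rm 3D}$. Since $d(\mathbf x_i,\mathbf x_j)\le\theta_{ij}$, a solution of cost zero is planar, and in that case we set the gain to 1. Let $\Gamma_p(n)$ be the supremum of the gain over instances with at most $n$ vertices.

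### 3.3. Some Simple Observations

**A Second Symmetry.** The map $R_i\mapsto Z(t)R_i$ preserves the cost. It is a gauge transformation only if $R_i^\top Z(t)R_i$, the rotation by $t$ about $\mathbf x_i$, is independent of $i$. For $0<t<\pi$ this forces the solution to be planar. Thus a non-planar minimum lies on a circle of minima in the quotient manifold.

**Subdividing Edges.** Replace each edge, with measurement $Z(a)$ and $|a|\le\pi$, by a path of $L$ edges with measurements $Z(a/L)$. The new vertices are optimally placed by splitting the old residual evenly along a shortest geodesic. If the endpoints share an up vector, this can be done within the plane. Both optima are therefore multiplied by $L^{1-p}$. The gain is unchanged, and every measurement is now within $\pi/L$ of the identity.

**Duplicating Cameras.** Replace each vertex by $k$ copies, and each edge by all $k^2$ edges between copies, with the same measurement. Both optima are multiplied by $k^2$. Copying a solution gives one inequality, and selecting a random copy of each vertex gives the other. The new Laplacian eigenvalues are $k$ times the old eigenvalues and $k$ times the old degrees, so $\lambda_2\to\infty$ with $k$.

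## 4. Flattening a Solution

### 4.1. Rounding by a Random Landmark

Fix any solution $\mathcal R$. Draw $\mathbf u$ uniformly from $S^2$, and let $t_i$ be the longitude of $R_i\mathbf u$. This is the bearing at which camera $i$ sees a distant landmark in direction $\mathbf u$. The rounded solution is $(Z(t_i))_{i\in V}$.

Consider an edge $(i,j)$ with residual $\theta$ before rounding and $\theta'$ after. Write $R_i=\exp(\theta[\mathbf w]_\times)\widetilde R_{ij}R_j$ with $\|\mathbf w\|=1$, where $[\mathbf w]_\times\mathbf v=\mathbf w\times\mathbf v$. Then $\theta'$ is the circular distance between the longitudes of the endpoints of
$$\mathbf v(s)=\exp(s[\mathbf w]_\times)\widetilde R_{ij}R_j\mathbf u,\qquad 0\le s\le\theta.$$
This curve has speed at most 1 and almost surely misses the poles. Its longitude changes at the rate
$$\ell(\mathbf v)=\frac{\mathbf e_3\cdot(\mathbf v\times(\mathbf w\times\mathbf v))}{1-v_3^2}=w_3-\frac{v_3(v_1w_1+v_2w_2)}{v_1^2+v_2^2}.$$
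By Jensen's inequality,
$$\theta'^p\le\theta^{p-1}\int_0^\theta|\ell(\mathbf v(s))|^p\,ds. \tag{2}$$

Let $\vartheta$ and $\varphi$ be the polar angle and longitude of a uniform point of $S^2$, and put
$$X=\cot\vartheta\cos\varphi.$$
Each $\mathbf v(s)$ is uniform. So $|\ell(\mathbf v(s))|$ has the law of $|\cos\alpha+X\sin\alpha|$, where $\alpha\in[0,\pi/2]$ is the angle between the residual axis and the vertical.

### 4.2. Bounds on the Gain

**Exponents Below Two.** The variable $Y=|\cot\vartheta|$ satisfies, for $t\ge0$,
$$\mathbb P(Y>t)=1-\frac t{\sqrt{1+t^2}},\qquad \mathbb E(Y-t)_+=\sqrt{1+t^2}-t. \tag{3}$$
Hence $\mathbb E|X|^p$ is finite exactly when $p<2$. For $1\le p<2$ define
$$M_p(\alpha)=\mathbb E|\cos\alpha+X\sin\alpha|^p,\qquad \gamma_p=\max_{0\le\alpha\le\pi/2}M_p(\alpha). \tag{4}$$
Taking expectations in (2) gives
$$\mathbb E\,\theta'^p\le M_p(\alpha)\theta^p\le\gamma_p\theta^p. \tag{5}$$

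For $a,b\ge0$, (3) gives $\mathbb E|a+b\cot\vartheta|=\mathbb E\max(a,bY)=\sqrt{a^2+b^2}$. Therefore
$$M_1(\alpha)=\mathbb E\sqrt{\cos^2\alpha+\sin^2\alpha\cos^2\varphi}\le1, \tag{6}$$
with equality only at $\alpha=0$. In particular $\gamma_1=1$.

For $1<p<2$, put $h=\tan\alpha$, so that $M_p(\alpha)=(1+h^2)^{-p/2}\,\mathbb E|1+hX|^p$. The quantity $h^{-2}(|1+hX|^p-1-phX)$ is nonnegative and tends to $\frac12p(p-1)X^2$ as $h\to0$. By Fatou's lemma its mean tends to infinity. Since $\mathbb EX=0$, we get $M_p(\alpha)>1$ for small $\alpha>0$, so $\gamma_p>1$.

**Exponents Two and Above.** Now the landmark must be kept away from the up vectors. For $0<\tau\le\pi$ let
$$b_p(\tau)=\mathbb E\big[(1+X^2)^{p/2};\ \tau\le\vartheta\le\pi-\tau\big]+2\pi^p\tau^{2-p}.$$
This is nonincreasing in $\tau$. Integration gives $b_2(\tau)\le\frac12\ln(1/\tau)+C$, and $b_p(\tau)\le C\tau^{2-p}$ for $p>2$.

Edges with $\theta=0$ have $\theta'=0$. For the other edges we claim
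$$\mathbb E\,\theta'^p\le b_p(\theta)\theta^p,\qquad \mathbb E[\theta'^p;\mathcal A]\le b_p(\tau)\theta^p, \tag{7}$$
where $\mathcal A$ is any event on which $\mathbf u$ is at least $2\tau$ from $\pm\mathbf x_j$.

Indeed, except with probability at most $2\theta^2$, the landmark is at least $2\theta$ from $\pm\mathbf x_j$. The curve $\mathbf v$ then stays at least $\theta$ from the poles, and we use (2) with $|\cos\alpha+X\sin\alpha|^2\le1+X^2$. In the exceptional case we use $\theta'\le\pi$. This proves the first bound, which implies the second when $\theta>\tau$. When $\theta\le\tau$, the curve stays at least $\tau$ from the poles on $\mathcal A$, and (2) applies again.

Let $\mathcal A$ be the event that $\mathbf u$ is at least $2\tau$ from every $\pm\mathbf x_j$. Its probability is at least $1-2n\tau^2$. Rounding a global minimum conditionally on $\mathcal A$ shows that, when $2n\tau^2<1$,
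$$\text{gain}\le\frac{b_p(\tau)}{1-2n\tau^2}.$$
For $p>2$, taking $\tau^2=1/(4n)$ gives the bound $Cn^{p/2-1}$. For $p=2$ and $N\ge\max(3,n)$, taking $\tau^2=1/(4N\ln N)$ gives $\frac14\ln(N\ln N)+C$.

**A Connectivity Bound.** Let $p=2$, and suppose instead that $N\ge\max(3,d_{\max}/\lambda_2)$. Take a global minimum, with cost $\phi$ and mean up vector $\bar{\mathbf x}$. Then
$$\frac1n\sum_{i,k}\|\mathbf x_i-\mathbf x_k\|^2=2\sum_i\|\mathbf x_i-\bar{\mathbf x}\|^2\le\frac{2\phi}{\lambda_2}.$$
So for some $k$, at most $C\phi/(\lambda_2\tau^2)$ vertices have $d(\mathbf x_i,\mathbf x_k)>\tau$. The set $E'$ of edges meeting those vertices has size at most $CN\phi/\tau^2$.

Let $\mathcal A$ be the event that $\mathbf u$ is at least $3\tau$ from $\pm\mathbf x_k$. Use the second bound of (7) off $E'$ and the first on $E'$. On $E'$ also use
$$\theta^2\ln(1/\theta)\le\theta^2\ln(1/h)+h^2,\qquad h^2=\tau^2/N.$$
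Summing over edges,
$$\mathbb E\Big[\sum\theta'^2;\mathcal A\Big]\le\Big(\tfrac14\ln N+\tfrac12\ln(1/\tau)+C\Big)\phi.$$
With $\tau^2=1/(9\ln N)$ we have $\mathbb P(\mathcal A)\ge1-1/(2\ln N)$. Dividing by this completes the proof of the following.

**Theorem 1.** *The gain of a planar instance is at most*

- *$\gamma_p$, if $1\le p<2$;*
- *$\frac14\ln(N\ln N)+C$ with $N=\max\{3,\min\{n,d_{\max}/\lambda_2\}\}$, if $p=2$;*
- *$Cn^{p/2-1}$, if $p>2$.*

### 4.3. Minima of the $l_1$ Cost

**Global Minima.** If some nonzero residual has a non-vertical axis, then by (5) and (6) rounding strictly lowers the expected $l_1$ cost. At a global minimum, therefore, $\mathbf x_i=\mathbf x_j$ on every edge.

**Local Minima.** Here we need a gradual form of rounding. Represent rotations by unit quaternions $q\in\mathbb C^2$, in coordinates where left multiplication by $Z(t)$ is the scalar $e^{\mathrm it/2}$. With $\angle$ denoting the angle in $\mathbb R^4$,
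$$d(R,R')=2\min_\pm\angle(q,\pm q'),\qquad \sin\tfrac12d(\mathbf x,\mathbf x')=|\det(q,q')|.$$
On each edge choose $q_{ij}=\pm e^{\mathrm ia_{ij}/2}q_j$ so that $\theta_{ij}=2\angle(q_i,q_{ij})$.

For $U\in\mathrm U(2)$ and $\tau>0$, put $D=\operatorname{diag}(1,\tau)$. Let $\mathcal R_{U,\tau}$ be the solution obtained by normalizing the vectors $U^*DUq_i$. Complex linear maps commute with scalars, so
$$\phi_1(\mathcal R_{U,\tau})\le\Theta(U,\tau):=2\sum_{(i,j)\in E}\angle(DUq_i,DUq_{ij}).$$

An angle equals $\pi$ times the probability that a real hyperplane with uniform unit normal $\xi$ separates the two vectors. That hyperplane separates $DUq_i$ from $DUq_{ij}$ exactly when the hyperplane with normal $U^*D\xi$ separates $q_i$ from $q_{ij}$. For Haar-random $U$, the direction of $U^*D\xi$ is uniform. Hence
$$\mathbb E_U\,\Theta(U,\tau)=\phi_1(\mathcal R).$$

Suppose $\mathcal R$ is a local minimum. For $\tau$ near 1 and all $U$,
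$$\Theta(U,\tau)\ge\phi_1(\mathcal R_{U,\tau})\ge\phi_1(\mathcal R).$$
By the identity above and continuity in $U$, both are equalities. Each term of $\Theta$ is real analytic in $\tau>0$, since its two vectors are either equal or linearly independent over $\mathbb R$. Thus $\Theta(U,\tau)=\phi_1(\mathcal R)$ for all $\tau>0$.

Choose $U$ so that every $Uq_i$ has nonzero first coordinate. As $\tau\to0$, the normalized vectors converge into one complex line, so $\mathcal R_{U,\tau}$ converges to a planar solution. If $\mathbf x_i\ne\mathbf x_j$ for some pair, the gauge invariant $\sin\frac12d(\mathbf x_i,\mathbf x_j)$ along this path is
$$\frac{\tau\,|\det(q_i,q_j)|}{\|DUq_i\|\,\|DUq_j\|}.$$
This is analytic and nonconstant. So for $\tau\ne1$ near 1, $\mathcal R_{U,\tau}$ has the same cost as $\mathcal R$ but is not gauge equivalent to it. We have shown:

**Theorem 2.** *For a planar instance with $p=1$, every global minimum is planar, and so is every local minimum that is strict in the gauge quotient. Every local minimum is joined to a planar solution by a path on which the cost never exceeds its initial value.*

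## 5. Matching Lower Bounds

We will spread the up vectors of $n$ cameras over the sphere, and record only the factor $Z(b)$ of (1) between neighbors. A planar solution of this instance amounts to a unit tangent field on $S^2$. We first bound the derivative of any such field, and then pass to differences and to graphs.

### 5.1. A Sharp Hairy Ball Inequality

The unit field along the meridians has covariant derivative of norm $Y$. In view of (3), the next lemma says that no field does better.

**Lemma 1.** *Let $\Omega\subset S^2$ be the complement of finitely many closed caps whose positive radii sum to at most $\rho$. Let $\mathbf T$ be a smooth unit tangent field on a neighborhood of $\overline\Omega$. For every $t\ge0$,*
$$\frac1{4\pi}\int_\Omega(|\nabla\mathbf T|-t)_+\ \ge\ \sqrt{1+t^2}-t-\frac\rho2.$$

*Proof.* Write $t=\cot s$ with $0<s\le\pi/2$, and set
$$g(r)=\cos r-t\sin r,\qquad \Lambda(r)=\int_0^rg,\qquad k(r)=\frac{\Lambda(r)}r,\quad k(0)=1.$$
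On $[0,s]$, $g$ decreases from 1 to 0, and $k$ decreases as well. Also $\Lambda(s)=\sqrt{1+t^2}-t$. Call $\frac1{2\pi}\int(|\nabla\mathbf T|-t)_+$ the *energy* of a region. We must show that the energy of $\Omega$ plus $\rho$ is at least $2\Lambda(s)$. Since $\Lambda(s)\le s$, we may assume $\rho<2s$.

Two intersecting caps of radii $r_1,r_2$ lie in a cap of radius $r_1+r_2$. Replacing them by it is a *merge*. First merge until the caps are disjoint, and call the result the initial caps. The field has an integer index around each, and the indices sum to 2 by the Poincaré–Hopf theorem. Indices add in later merges. A cap is *charged* if its index is nonzero.

**Rates.** Let $U$ be a region with piecewise smooth boundary that contains some initial caps, of total index $m$, and misses the others. Gauss–Bonnet gives $\int_{\partial U}|\nabla\mathbf T|\ge|2\pi m-\operatorname{area}U|$. Hence
$$\frac1{2\pi}\int_{\partial U}(|\nabla\mathbf T|-t)_+\ge|m|-\frac{\operatorname{area}U+t\operatorname{length}\partial U}{2\pi}.$$
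The last fraction is $1-g(r)$ for a cap of radius $r$, and it is subadditive under unions. By the coarea formula, a region growing at unit speed sweeps up energy at no less than these rates:

| Region | Rate |
|---|---|
| a charged cap | $g(r)$ |
| a cap of index 2 | $1+g(r)=2\cos(\frac r2)\,g(\frac r2)$ |
| a union of two caps of total index 2 | $g(r_1)+g(r_2)=2\cos(\frac{r_1-r_2}2)\,g(\frac{r_1+r_2}2)$ |

The regions swept below are disjoint subsets of $\Omega$.

**First Stage.** Increase a time $\sigma$ from 0. Charged caps of radius exactly $\sigma$ grow concentrically with $\sigma$, and the other caps wait. Thus every charged cap has radius at least $\sigma$. Merge caps whenever they meet, except that the last two charged caps are not merged with each other.

The *credit* of a cap is the total radius of its initial caps, plus the energy swept by it and its predecessors. A cap of radius $r$ always has credit at least $rk(\sigma)$. This holds at the start, and it is preserved by merging, by waiting, and by growing at rate $g(\sigma)$.

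While at least two caps are charged, the total radius is at least $2\sigma$. If it reaches $2s$, then $\sigma\le s$ and the total credit is at least $2sk(s)=2\Lambda(s)$, as required. Otherwise, at some time $\sigma$ and after all permitted merges, one of the following occurs.

- (I) Only one cap is charged.
- (II) Exactly two caps are charged, and they meet.

Stop there. Each uncharged cap is disjoint from all other caps. Write the total radius as $2x$, so $\sigma\le x<s$, and put $y=x-\sigma$. In case (I), either $\sigma=0$ or at least three caps were charged before the merges at time $\sigma$. So (I) implies $\sigma\le2x/3$.

The total credit is at least $2\Lambda(x)+2\mu$, where
$$\mu=x\big(k(\sigma)-k(x)\big)\ge x\Big(\frac{\sin\sigma}\sigma-\frac{\sin x}x\Big)\ge0. \tag{8}$$
Here we used that $(1-\cos r)/r$ increases on $[0,\pi/2]$. It remains to sweep up energy $2\int_x^sg-2\mu$.

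**Second Stage, if $x\le3/4$ or $\sigma\le2x/3$.** Merge the charged caps if there are two. Grow the single charged cap, absorbing uncharged caps on contact, until the total radius is $2s$. When the total radius is $2z$, this cap has radius at most $2z$. It therefore sweeps at least $4\int_x^s\cos z\,g(z)\,dz$, and we need
$$\int_x^s(1-2\cos z)g(z)\,dz\le\mu. \tag{9}$$

On $[0,\pi/2)$ we have $g(z)_+=w(z)\cos z$, where $w(z)=(1-t\tan z)_+$ is nonincreasing and lies in $[0,1]$. The factor $1-2\cos z$ changes sign from negative to positive at $\pi/3$. So the left side of (9) is at most $w(\pi/3)\Delta(x)$, where
$$\Delta(x)=\int_x^{\pi/2}(1-2\cos z)\cos z\,dz=1-\frac\pi2+x-\sin x+\sin x\cos x.$$
The function $\Delta$ increases up to $\pi/3$ and then decreases, and
$$\Delta(3/4)<0,\qquad\Delta(4/5)<0.012,\qquad\Delta(\pi/3)<0.044.$$
This settles $x\le3/4$. If $\sigma\le2x/3$, then (8) gives $\mu\ge\frac32\sin\frac{2x}3-\sin x$. That function is increasing, exceeds $0.037$ at $3/4$, and exceeds $0.045$ at $4/5$. So (9) holds.

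**Second Stage, Otherwise.** Now we are in case (II), with $x>3/4$ and $y<x/3<\pi/6$. Grow both charged caps at unit speed without merging them with each other. Let each absorb the uncharged caps it meets, and continue until the total radius is $2s$.

When the total radius is $2z$, both radii are at least $z-y$ and their sum is at most $2z$. Hence $|r_1-r_2|\le2y$, and the union sweeps at least $2\cos y\int_x^sg$. Finally,
$$(1-\cos y)\int_x^sg\le\frac{y^2}2(1-\sin x)\le0.09\,y\le y\Big(1-\frac{\sin x}x\Big)\le\mu.$$
The last step follows from (8) and the concavity of $\sin r/r$ on $[0,\pi/2]$. ∎

**Convex Energies.** Fix $p>1$ and $\kappa\ge0$, and let $\Psi(y)=\mathbb E|\kappa+y\cos\varphi|^p$. This function is even, convex and $C^1$, so for $y\ge0$
$$\Psi(y)=\Psi(0)+\int_0^\infty(y-t)_+\,d\Psi'(t).$$
The caps have total area at most $\pi\rho^2$. Lemma 1 therefore gives $\frac1{4\pi}\int_\Omega\Psi(|\nabla\mathbf T|)\ge J(\rho)$, where
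$$J(\rho)=\Psi(0)\Big(1-\frac{\rho^2}4\Big)_++\int_0^\infty\Big(\sqrt{1+t^2}-t-\frac\rho2\Big)_+d\Psi'(t). \tag{10}$$
By (3) and monotone convergence, $J(\rho)\to\mathbb E|\kappa+X|^p$ as $\rho\to0$. When $\kappa=0$ and $\rho\le\frac12$, the bound $\sqrt{1+t^2}-t\ge1/(2t+1)$ gives
$$J(\rho)\ge\tfrac12\ln(1/\rho)-\tfrac12\quad(p=2),\qquad J(\rho)\ge c\rho^{2-p}\quad(p>2). \tag{11}$$

### 5.2. From Derivatives to Differences

Call $f:\mathrm{SO}(3)\to\mathbb C$ *equivariant* if $f(Z(t)Q)=e^{\mathrm it}f(Q)$. Such a function describes the tangent field whose value at $Q^\top\mathbf e_3$ is $Q^\top(\operatorname{Re}f(Q),\operatorname{Im}f(Q),0)^\top$.

Along $\tau\mapsto H(\tau)Q$, the third row follows a great circle at unit speed and the first two rows are parallel along it. So $f'(Q)=\frac d{d\tau}f(H(\tau)Q)|_{\tau=0}$ represents a covariant derivative of the field. For Haar-random $Q$, it is taken at a uniform point and in a uniform direction.

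In this subsection $\|\cdot\|$ is the $L^p$ norm over Haar-random $Q$ and an independent uniform sign $\pm$. Define
$$D_r(f)=\frac1r\big\|e^{\pm\mathrm i\kappa r}f(H(r)Q)-f(Q)\big\|.$$

**Lemma 2.** *As $r\to0$, uniformly over measurable equivariant $f$ with $|f|=1$,*
$$D_r(f)^p\ge\begin{cases}\mathbb E|\kappa+X|^p-o(1),&1<p<2,\\ (\frac12-o(1))\ln(1/r),&p=2,\ \kappa=0,\\ c\,r^{2-p},&p>2,\ \kappa=0.\end{cases}$$

*Proof.* Put $K=1+D_r(f)$, and take parameters $r\le\eta\le1$ and $0<\beta\le\frac12$.

**Small Motions.** By equivariance, $\|f(PQ)-f(Q)\|\le CKr$ for every tilt $P$ of angle $r$. Let $\angle A\le\eta$. The up vector of $A$ can be reached from $\mathbf e_3$ in at most $\eta/r+2$ steps of length exactly $r$. So $A$ is $Z(t)$ times a product of that many such tilts, and $|t|\le4\eta$ by the triangle inequality. Hence
$$\|f(AQ)-f(Q)\|\le CK\eta. \tag{12}$$

**Smoothing.** Let $\chi$ be a smooth, conjugation-invariant probability density supported on $\{\angle A\le\eta\}$, whose derivatives of order $j\le2$ have $L^1$ norm at most $C\eta^{-j}$. Put
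$$F(Q)=\int\chi(A)f(AQ)\,dA.$$
This averaging commutes with left translations. So $F$ is equivariant and $D_r(F)\le D_r(f)$. Also, $F$ is smooth and $C/\eta$-Lipschitz, and $|F|\le1$.

Derivatives of $F$ fall on $\chi$, and the derivatives of $\chi$ integrate to zero. We may therefore subtract $f(Q)$ inside the integral and apply (12), obtaining
$$\|F-f\|\le CK\eta,\qquad\|F'\|\le CK,\qquad\|F''\|\le CK/\eta.$$
Taylor's formula for $\tau\mapsto e^{\pm\mathrm i\kappa\tau}F(H(\tau)Q)$ now gives
$$\|F'\pm\mathrm i\kappa F\|\le D_r(f)+CKr/\eta. \tag{13}$$

**Removing the Zeros.** The modulus $|F|$ is a $C/\eta$-Lipschitz function on $S^2$. Around any point where $|F|\le1-\beta$, we have $|F-f|\ge\beta/2$ on a cap of radius $h=c\beta\eta$. Take a maximal disjoint family of these caps. Their number $m$ satisfies $mh^2\beta^p\le C(K\eta)^p$. The tripled caps cover $\{|F|\le1-\beta\}$, and their total radius is at most
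$$\rho=CK^p\beta^{-p-1}\eta^{p-1}.$$

Outside them, $F/|F|$ describes a smooth unit field $\mathbf T$, and
$$|F'\pm\mathrm i\kappa F|\ge(1-\beta)\,|\operatorname{Im}(F'/F)\pm\kappa|.$$
Given the base point, $\operatorname{Im}(F'/F)$ has the law of $|\nabla\mathbf T|\cos\varphi$. Combining (10) and (13),
$$D_r(f)+CKr/\eta\ge(1-\beta)J(\rho)^{1/p}. \tag{14}$$

**Choosing the Parameters.** For $p\le2$, let $L=\ln(1/r)$. We may assume $K\le L$, since otherwise the claim is immediate. Take $\eta=rL^2$ and $\beta=1/L$. Then $Kr/\eta\to0$ and $\rho\le r^{p-1}L^{O(1)}$. The claim follows from (14) and the estimates on $J$.

For $p>2$, take $\eta=r$ and $\beta=\frac12$, so that $\rho=CK^pr^{p-1}$. If $\rho>\frac12$, then $K^p\ge cr^{1-p}$. Otherwise (11) and (14) give $K^p\ge c(K^pr^{p-1})^{2-p}$, so $K^p\ge cr^{2-p}$. Either bound suffices, since $D_r(f)=K-1$. ∎

### 5.3. Cameras on a Sphere

**The Instance.** For every $n\ge2$, the sphere can be partitioned into $n$ cells of equal area and diameter at most $\delta=C_0n^{-1/2}$, with $C_0$ an absolute constant [13]. Pick $Q_i$ with up vector in cell $i$, and let $d_{ij}$ be the distance between the up vectors of $Q_i$ and $Q_j$. Take $n$ large, and set
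$$\varepsilon=\delta\ln n\quad(p\le2),\qquad\varepsilon=\delta\quad(p>2).$$
Whenever $i\ne j$ and $d_{ij}\le\varepsilon+2\delta$, factor $Q_iQ_j^\top=Z(b_{ij})P_{ij}$ as in (1). Join $i$ and $j$ by two parallel edges, with measurements $Z(b_{ij}\pm\kappa d_{ij})$. We return to simple graphs below.

Let $r\in(0,\varepsilon)$ have density proportional to $\sin r$, independently of a Haar-random $Q$. The up vectors of $Q$ and $H(r)Q$ are distributed as two independent uniform points conditioned to be within $\varepsilon$ of each other. That condition has probability $\nu=(1-\cos\varepsilon)/2$. Note that $\mathbb E\,r^p$ has order $\varepsilon^p$.

**A Tilted Solution.** The solution $(Q_i)$ has residuals $\sqrt{1+\kappa^2}\,d_{ij}+O(\varepsilon^2)$. Any two points in cells $i$ and $j$ are at a distance within $2\delta$ of $d_{ij}$. Comparing the sum over edges with an integral over pairs of points gives
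$$\frac{\phi_p^{\rm 3D}}{n^2\nu}\le\begin{cases}(1+o(1))(1+\kappa^2)^{p/2}\,\mathbb E\,r^p,&p\le2,\\ C\varepsilon^p,&p>2.\end{cases} \tag{15}$$

**Planar Solutions.** Let $(Z(t_i))$ be an optimal planar solution. If the up vector of $Q$ lies in cell $j$, factor $QQ_j^\top=Z(t)P$ and set $f(Q)=e^{\mathrm i(t+t_j)}$. This $f$ is measurable and equivariant, and $|f|=1$.

Suppose the up vector of $H(r)Q$ lies in cell $i$, with $H(r)QQ_i^\top=Z(t')P'$. Then $i=j$ or the two vertices are adjacent, and
$$Z(b_{ij})P_{ij}=P'^{-1}Z(-t')H(r)Z(t)P,$$
where $b_{ii}=0$ and $P_{ii}=I$. So $Z(b_{ij}+t'-t)$ is a product of four tilts of angle $O(\varepsilon)$. By the Baker–Campbell–Hausdorff formula, the logarithm of such a product has vertical component $O(\varepsilon^2)$. Consequently
$$\frac{f(H(r)Q)}{f(Q)}=e^{\mathrm i(t_i-t_j-b_{ij})}+O(\varepsilon^2).$$

Since $|r-d_{ij}|\le2\delta$, the quantity $|e^{\pm\mathrm i\kappa r}f(H(r)Q)-f(Q)|$ is at most $C(\varepsilon^2+\delta)$ plus the planar residual on the edge with measurement $Z(b_{ij}\mp\kappa d_{ij})$. For $i=j$ we take that residual to be zero. Each ordered pair of cells occurs with probability at most $1/(n^2\nu)$, and each sign with probability $\frac12$. Minkowski's inequality gives
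$$\Big(\frac{\phi_p^{\rm 2D}}{n^2\nu}\Big)^{1/p}\ge\big(\mathbb E[r^pD_r(f)^p]\big)^{1/p}-C(\varepsilon^2+\delta). \tag{16}$$

**Comparing the Costs.** Apply Lemma 2 in (16) and divide by (15). In each case the subtracted term is of lower order.

For $1<p<2$, take $\kappa=\cot\alpha$, where $\alpha$ maximizes $M_p$. This $\alpha$ is positive because $M_p(0)=1<\gamma_p$. The gain is at least
$$(1-o(1))\frac{\mathbb E|\kappa+X|^p}{(1+\kappa^2)^{p/2}}=(1-o(1))\gamma_p.$$
Subdividing every edge makes the graph simple without changing the gain, and $\Gamma_p$ is nondecreasing.

For $p\ge2$, take $\kappa=0$. The parallel edges are then identical, so we keep one of each pair. The gain is at least $(\frac12-o(1))\ln(1/\varepsilon)=(\frac14-o(1))\ln n$ when $p=2$. It is at least $c\varepsilon^{2-p}$, which has order $n^{p/2-1}$, when $p>2$.

**Connectivity of the Example.** In the underlying simple graph, comparing areas gives $d_{\max}\le Cn\varepsilon^2$. A standard path argument bounds $\lambda_2$. Join two independent uniform points by a geodesic, and cut it into $m=\lceil\pi/\varepsilon\rceil$ equal steps. Each step stays in a cell or joins the cells of adjacent vertices. Every division point is uniform, so a given step uses a given edge with probability at most $2/n$. For $h\in\mathbb R^n$ with mean $\bar h$, Cauchy–Schwarz along the path gives
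$$\frac2n\sum_i(h_i-\bar h)^2\le m^2\,\frac2n\sum_{(i,j)\in E}(h_i-h_j)^2.$$
So the graph is connected, $\lambda_2\ge m^{-2}$, and $d_{\max}/\lambda_2\le Cn$. Together with Theorem 1, this proves our main result.

**Theorem 3.** *As $n\to\infty$, the worst-case gain over planar instances is*
$$\Gamma_p(n)=\begin{cases}\gamma_p-o(1),&1\le p<2,\\ (\frac14+o(1))\ln n,&p=2,\\ \Theta(n^{p/2-1}),&p>2.\end{cases}$$
*Here $\gamma_p$ is given by (4), with $\gamma_1=1$ and $\gamma_p>1$ for $1<p<2$. For $p=2$, the supremum of the gain over planar instances with $d_{\max}/\lambda_2\le N$ is $(\frac14+o(1))\ln N$ as $N\to\infty$.*

**Low Noise Examples.** Subdivision followed by duplication preserves the gain. It brings all measurements as close to the identity as we like, and makes $\lambda_2$ as large as we like. The data are then an arbitrarily small perturbation of perfect measurements of identically oriented cameras.

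For $p\ge2$ the resulting tilts are large. Suppose the points $\pm\mathbf x_i$ of a global minimum all miss a cap of radius $3\tau$. Conditioning $\mathbf u$ on the concentric cap of radius $\tau$ and using (7) bounds the gain by $Cb_p(\tau)/\tau^2$. By Theorem 3, some instances exceed this bound.

**Corollary 1.** *Let $p>1$ and $\epsilon>0$. There is a planar instance, with every measurement within $\epsilon$ of the identity and with $\lambda_2\ge1/\epsilon$, that has no planar global minimum. Each global minimum lies on a circle of global minima in the gauge quotient. If $p\ge2$, the instance can be chosen so that, at every global minimum, each point of $S^2$ is within $\epsilon$ of some $\pm\mathbf x_i$.*

These instances have large degrees. The corollary is thus consistent with the local convexity analyses of [16, 17], which weigh $\lambda_2$ against sums of residuals at a vertex.

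## 6. Application and Conclusion

We asked whether planar measurements lead to planar minima. Among the intrinsic $l_p$ costs with $p\ge1$, only $l_1$ guarantees this for global minima. For larger exponents, tilting can spread out an inconsistency that every planar solution must concentrate near a few points.

This bears on pipelines that reduce to one degree of freedom. When the measurements are planar, an $l_1$ stage such as that of [12] loses nothing by staying in the plane. For larger $p$, any 3D solution can be flattened by reading off the bearings of a random landmark, and Theorem 3 shows that no other rule has a better worst case, to the precision stated there. Conversely, if the cameras are known to share a vertical axis, an $l_2$ solver should be given that constraint. Corollary 1 shows that accurate planar measurements and exact global optimization do not always enforce it.

Our examples use structured errors. It remains open at what level independent random noise begins to tilt the optimum on a given graph.
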